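# Partial Collective Matrix Factorization with Spare Columns and its Coding Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC analysis of partial collective matrix factorization scores estimated factors by how well they reconstruct two matrices over a finite field under the best loadings. It recommends factors no wider than the ranks, with as much sharing as possible.

We determine the sample complexity of this problem, up to constant factors, for every fixed field with at least three elements and every fixed rank bound $r\ge2$. If each private factor may use a fixed number $e$ of spare columns, then a small constant error on large $n\times p$ matrices takes
$$\Theta\big(n+\sqrt{np}+p^{1-1/\Delta}\big)$$
random entries. Here $\Delta$ is the largest minimum distance of a linear code of length $r+e+1$ and dimension $e+1$. Choosing the width is thus equivalent to the main problem of linear coding theory, and spare columns can save a power of $p$. In contrast, as long as a private column remains unknown, revealing the whole shared factor lowers $\Delta$ by at most one. The lower bound also shows that the earlier PAC bound is false as stated.

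## Introduction

Collective matrix factorization (Singh and Gordon 2008) describes related matrices by one common factor. Building on Klami, Bouchard, and Tripathi (2014), Lan et al. (2016) studied its partial version (pCMF),
$$X_t=\bar DP_t+\tilde D_tQ_t,\qquad t=1,2, \tag{1}$$
in which $\bar D$ is shared and $\tilde D_t$ is private. They counted factors over a finite field, and measured the fraction of entries that stay wrong under the best loadings. For fixed ranks and $m$ observed entries per $n\times p$ matrix, they stated an error bound of order $n/m$. From it they inferred that the factors should have the least width and the most sharing.

As shown below, no such bound can be independent of $p$. Counting the loadings as well, in the manner of Srebro, Alon, and Jaakkola (2004), gives a valid bound of order $(n+p)/m$. But this pays for loadings that the learner is never asked to find.

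Other work does not settle the question. Gunasekar et al. (2015) and Alaya and Klopp (2019) recover entire real matrices, and Tan, Balzano, and Draper (2012) recover entire matrices over finite fields. Lan, Wang, and Huan (2016) give minimax lower bounds that concern negative transfer. The closest results are on recovering a subspace alone. For real matrices that are not too spiky, two entries per column suffice, because second moments determine the span (Cao, Liang, and Valiant 2023; see also Zhang et al. 2026). That argument is unavailable over a finite field. Pimentel-Alarcón, Boston, and Nowak (2015) characterize when projections onto $r+1$ coordinates identify a generic real subspace of dimension $r$, and note that $r$ coordinates reveal nothing. We know of no earlier result that gives the exact trade-off between output dimension and sample size over a finite field.

In this paper we find that trade-off. For fixed parameters and a nonbinary field, our upper and lower bounds match without logarithmic loss, for all large matrices and all small sampling rates. Over the binary field the exponent can be different. We determine it for models without a shared factor, and determine $\Delta$ to within one otherwise.

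Technically, the lower bound hides a good code behind the classical fact that a few coordinates of a random dual codeword are uniform (MacWilliams and Sloane 1977). The exponent then comes from a birthday calculation, as in sample-based property testing (Goldreich and Ron 2016). The upper bound shows that good codes are the only obstruction apart from the cost of clustering the rows. We cluster by a weighted variant of farthest-first traversal (Gonzalez 1985). This works for arbitrary class sizes at the scale $\sqrt{np}$ familiar from bipartite block models (Feldman, Perkins, and Vempala 2015). We then test short linear relations among the clusters. If too many clusters remain unexplained, the greedy argument of Gilbert and Varshamov produces a code that cannot exist.

The next two sections give the definitions and the theorems. The proofs follow, and we close with a worked example and the remaining questions.

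## Preliminaries

All matrices are over $\mathbb F=\mathbb F_q$, and $t\in\{1,2\}$. We write $\|X\|_0$ for the number of nonzero entries of $X$, and $span(X)$ for its column space.

**Definition 1** (Lan et al. 2016). *Matrices $X_t\in\mathbb F^{n\times p_t}$ admit a $(c,k_1,k_2)$-factorization if (1) holds with factors $\bar D,\tilde D_1,\tilde D_2$ that have $c,k_1,k_2$ columns and are each of full column rank. We put $r_t=c+k_t$.*

**Fact 2.** *Let $n\ge\max_t(c+k_t)$ and let $V_1,V_2\subseteq\mathbb F^n$ be subspaces. There are such factors with $V_t\subseteq span[\bar D,\tilde D_t]$ for both $t$ if and only if*
$$\dim V_t\le c+k_t\quad(t=1,2),\qquad \dim(V_1+V_2)\le c+k_1+k_2 .$$

*Proof.* Necessity is clear. For sufficiency, take a basis $B_0$ of $V_1\cap V_2$ and extend it by $B_t$ to a basis of $V_t$. If $|B_0|\ge c$, put $c$ of its vectors in $\bar D$ and the rest of $B_0\cup B_t$ in $\tilde D_t$.

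Otherwise put $\min(k_t,|B_t|)$ vectors of $B_t$ in $\tilde D_t$, and all remaining vectors in $\bar D$. The number remaining is $|B_0|$, or $\dim V_t-k_t$ for some $t$, or $\dim(V_1+V_2)-k_1-k_2$. Each is at most $c$. In both cases, pad each factor with independent columns. □

**Definition 3.** *For $r\ge1$ and $e\ge0$, let $\Delta_q(r,e)$ be the largest minimum distance of a linear code over $\mathbb F_q$ of length $r+e+1$ and dimension $e+1$. Let $\Delta^\circ(r,e)$ be the same maximum over binary linear codes that do not contain the all-one word.*

A parity check and the Singleton bound give $2\le\Delta_q(r,e)\le r+1$. For $r\ge2$, deleting a coordinate or appending a zero coordinate gives
$$\Delta_q(r,e)-1\le\Delta_q(r-1,e)\le\Delta_q(r,e),\qquad \Delta_2(r-1,e)\le\Delta^\circ(r,e)\le\Delta_2(r,e). \tag{2}$$

### Notions related to learning

The sample $\upsilon_t$ is a uniformly random set of $m_t\ge1$ positions of $X_t$, and the two samples are independent. The sampling rate is $\rho_t=m_t/(np_t)$. Any $j$ given positions of $X_t$ are all observed with probability at most $\rho_t^j$.

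**Definition 4.** *A learner with $(e_1,e_2)$ spare columns knows the parameters, sees the sampled entries, and returns factors $\hat\Theta=(\bar D,\tilde D_1,\tilde D_2)$ with $c$, $k_1+e_1$ and $k_2+e_2$ columns. Its loss and error are*
$$L(\hat\Theta)=\min_{P_t,Q_t}\sum_t\|X_t-\bar DP_t-\tilde D_tQ_t\|_0,\qquad er(\hat\Theta)=\frac{L(\hat\Theta)}{n(p_1+p_2)} .$$

This is the error of Lan et al. (2016). A learner may be randomized, and it need not be efficient or fit the sample exactly. For an integer $\ell\ge2$, define
$$W_\ell(p,\rho)=\min\left\{np,\ \ \frac n\rho+\frac1{\rho^2}+\min\Big(\frac{p^{1-1/\ell}}{\rho},\ \frac1{\rho^{\ell}}\Big)\right\}. \tag{3}$$

## Main Result

Fix $q$, $c$, $k_t$ and $e_t$ with $r_1,r_2\ge2$, and fix $\delta\in(0,1/4]$. All constants, including those hidden by $\lesssim$, $\gtrsim$ and $\Theta$, depend only on these parameters.

**Theorem 5.** *Put $\Delta_t=\Delta_q(r_t,e_t)$ and*
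$$U=\frac{W_{\Delta_1}(p_1,\rho_1)+W_{\Delta_2}(p_2,\rho_2)}{n(p_1+p_2)} .$$
*There are constants $C,\kappa,n_0,\rho_0>0$ such that the following holds for $n,p_1,p_2\ge n_0$. Inputs are pairs that admit a $(c,k_1,k_2)$-factorization, and learners have $(e_1,e_2)$ spare columns.*

*(a) Some learner has $er(\hat\Theta)\le CU$ with probability at least $1-\delta$ on every input.*

*(b) If $q\ge3$ and $\rho_1,\rho_2\le\rho_0$, then every learner has $er(\hat\Theta)\ge\kappa U$ with probability greater than $1/4$ on some input.*

*(c) Let $q=2$ and replace $\Delta_t$ by $\Delta^\circ(r_t,e_t)$. Then the conclusion of (b) holds when $\rho_1,\rho_2\le\rho_0$, and that of (a) holds when $c=0$.*

The rate depends on $c$ and $k_t$ only through $r_t$. One might blame this on inputs in which $X_2$ says little about the shared factor. The next theorem rules out that explanation.

**Theorem 6.** *Let $q$ be any prime power, $k_1\ge1$, $n,p_1,p_2\ge n_0$ and $\rho_1\le\rho_0$. Suppose the input comes with a factorization, and the learner is also given $X_2$ and every factor column except one column of $\tilde D_1$. Then every learner has*
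$$L(\hat\Theta)\ge\kappa W_\ell(p_1,\rho_1)$$
*with probability greater than $1/4$ on some input, where $\ell=\Delta_q(r_1-1,e_1)\ge\Delta_1-1$. If $q\ge3$ and $e_1=0$, this holds with $\ell=\Delta_1=r_1+1$.*

The meaning is easiest to see in the symmetric case.

**Corollary 7.** *Let $q\ge3$, let both matrices have the same $p,m,r,e$, and put $\Delta=\Delta_q(r,e)$. There is a constant $\epsilon_0>0$ such that, for $n,p\ge n_0$ and $1/n\le\epsilon\le\epsilon_0$, the least $m$ at which some learner attains error at most $\epsilon$ with probability $3/4$ on every input is*
$$\Theta\left(\min\Big\{np,\ \frac{n+p^{1-1/\Delta}}{\epsilon}+\sqrt{\frac{np}{\epsilon}}\Big\}\right).$$

*Proof.* With $x=p^{1-1/\Delta}/m$,
$$U=\min\Big\{1,\ \frac nm+\frac{np}{m^2}+x\min\big(1,(nx)^{\Delta-1}\big)\Big\}.$$
Sufficiency follows from Theorem 5(a), or from observing all entries. For necessity we may assume $\epsilon_0<\kappa\le1$. If $m$ is at most a small enough multiple of the stated quantity, then $\rho\le\rho_0$ and one of $n/m$, $np/m^2$, $x$ exceeds $\epsilon/\kappa\ge1/n$. Hence $\kappa U>\epsilon$, and Theorem 5(b) applies. □

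Theorem 5 contradicts Theorem 4 of Lan et al. (2016). Take $e_t=0$, fix $n\ge n_0$ and a much larger $m$, and let $p\to\infty$. Their bound is small for all factors that fit the sample, and such factors always exist. Yet $U=1$. The gap is in their formulas (15) and (16), where the loading is held fixed although it depends on the sample.

## Justification of the Theorems

We first partition the rows of a single matrix into nearly constant classes. We then learn the relations among the classes of both matrices. After proving the lower bounds, we turn to the choice of parameters.

### Bounding the error of a row partition

Let $X\in\mathbb F^{n\times p}$ be one of the inputs. It has at most $J=q^{\max_tr_t}$ distinct rows. A *type* is a maximal set of equal rows, and $n_b$ is the size of type $b$. Write $d$ for the Hamming distance between rows or types. Let $\eta>0$ be a constant, to be chosen in terms of $J$ and $\delta$.

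A *$\sigma$-sample* contains each entry independently with probability $\sigma$. It meets $s$ given positions with probability $\pi(s)=1-(1-\sigma)^s$. For $1\le s\le n$,
$$\frac1{\pi(s)}\le1+\frac1{s\sigma},\qquad \frac{s}{\sigma\pi(s)}\le\Gamma:=\frac n\sigma+\frac1{\sigma^2}. \tag{4}$$
For a row $i$ and a nonempty set $T$ of rows, define
$$\phi(i,T)=\frac1{|T|}\sum_{i'\in T}d(i,i')+\frac1{\sigma\pi(|T|)} .$$
The second term is the resolution at which the first can be estimated. Since $\phi(i,T)$ depends on $i$ only through its type $b$, we also write $\phi(b,T)$.

**Lemma 8.** *Given a set $R$ of $s\ge1$ rows and one $\sigma$-sample, one can find a nonempty $T\subseteq R$ with the following property. With probability at least $1-\eta$, some type $b$ has at least $s/J^2$ rows in $R$ and satisfies $\phi(b,T)\lesssim\Gamma/s$.*

*Proof.* Call a set of rows *clean* if its observed entries agree within each column. Return a largest clean subset of $R$. It has at least $s/J$ rows.

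Consider any fixed nonempty $T\subseteq R$, and fix a most frequent type $b$ in it. Let $B\subseteq T$ consist of the rows of type $b$, and $A\subseteq T$ of the rows of another type $a$. Put $x=\sigma|A|$. In a column where $a$ and $b$ differ, cleanness requires that the sample miss $A$ or $B$. This has probability
$$1-\pi(|A|)\pi(|B|)\le \exp\big(-x\,\pi(|B|)/3\big).$$
Indeed, for $x\le2$ we have $\pi(|A|)\ge x/3$. For $x>2$ the left side is at most $2\exp(-x)\le\exp(-x/3)$.

The columns are independent, and there are at most $J2^s$ pairs $(T,a)$. So with probability at least $1-\eta$, every clean $T$ and every $a$ satisfy
$$\sigma|A|\,\pi(|B|)\,d(a,b)\le3\ln(J2^s/\eta)\lesssim s .$$
The returned set has $|B|\ge s/J^2$, so (4) gives $|A|\,d(a,b)\lesssim\Gamma$. Summing over $a$ and using (4) again yields $|T|\phi(b,T)\lesssim\Gamma$. □

**Lemma 9.** *Let $\mathcal T$ be a nonempty family of at most $J+1$ nonempty sets of rows. Two independent $\sigma$-samples give positive estimates $\hat\phi(i,T)$ with the following property. Put*
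$$\xi_i=\max_{T\in\mathcal T}\max\Big\{\frac{\hat\phi(i,T)}{\phi(i,T)},\ \frac{\phi(i,T)}{\hat\phi(i,T)}\Big\}.$$
*For a constant $\Lambda$, with probability at least $1-\eta$, every type $b$ satisfies $\sum_{i\in b}\xi_i^2\le\Lambda n_b$.*

*Proof.* In each column where the second sample meets $T$, select one of those observed entries uniformly. Let $Y$ count the columns in which an entry is selected, the first sample contains the entry of row $i$, and the two entries differ. Set $\hat\phi=(1+Y)/(\sigma\pi(|T|))$.

The variable $Y$ is a sum of independent indicators. If $\mu$ is its mean, then $\hat\phi/\phi=(1+Y)/(1+\mu)$. Since $\operatorname{Var}Y\le\mu$, we have $\mathbb E(\hat\phi/\phi)^2\le2$. The Chernoff bound $\Pr\{Y\le\mu/2\}\le\exp(-\mu/8)$ gives
$$\mathbb E(\phi/\hat\phi)^2\le4+(1+\mu)^2\exp(-\mu/8)\lesssim1 .$$
Thus $\mathbb E\xi_i^2\lesssim1$. Apply Markov's inequality to each of the at most $J$ types. □

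**Lemma 10.** *From $3J+2$ independent $\sigma$-samples one can partition the rows into at most $J+1$ classes $S$ so that, with probability at least $1-(2J+1)\eta$, there are vectors $y_S$ with*
$$\sum_S\sum_{i\in S}\|X(i,\cdot)-y_S\|_0\lesssim\min(np,\Gamma).$$

*Proof.* Start with the family $\mathcal T$ whose only member is the set of all rows. For the current family, put
$$\Phi_b=\min_{T\in\mathcal T}\phi(b,T),\qquad M=\max_b n_b\Phi_b .$$
Perform $J$ rounds of the following steps, each with fresh samples.

1. Apply Lemma 9 and compute $\hat\Phi_i=\min_{T\in\mathcal T}\hat\phi(i,T)$.
2. Choose $\tau>0$ to maximize $\tau s$, where $s$ is the size of $R=\{i:\hat\Phi_i\ge\tau\}$.
3. Apply Lemma 8 to $R$ and add the returned set to $\mathcal T$.

Assume that all applications succeed, and consider one round. For $i\in b$ we have $\Phi_b/\xi_i\le\hat\Phi_i\le\xi_i\Phi_b$. In a type attaining $M$, at least half of the rows have $\xi_i^2\le2\Lambda$. Hence $\tau s\gtrsim M$.

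Now let $b$ be the type given by Lemma 8. Then
$$\frac{s\tau^2}{J^2}\le\sum_{i\in b}\hat\Phi_i^2\le\Lambda n_b\Phi_b^2,\qquad\text{and so}\qquad \frac{n_b}{s}M^2\lesssim(n_b\Phi_b)^2\le M^2. \tag{5}$$
Since $n_b\ge s/J^2$, (5) shows that $n_b\Phi_b\ge M/C_1$ before the round, for a constant $C_1\ge1$. It also shows that $n_b\lesssim s$. So Lemma 8 gives $n_b\Phi_b\le C_2\Gamma$ after the round, for a constant $C_2$.

Call a type *served* if $n_b\Phi_b\le C_2\Gamma$. No $\Phi_b$ ever increases, and a round that starts with $M>C_1C_2\Gamma$ serves a new type. After $J$ rounds, therefore, $M\le C_1C_2\Gamma$.

Finally apply Lemma 9 once more, and assign row $i$ to a set $T_i\in\mathcal T$ minimizing $\hat\phi(i,T)$. For $i\in b$ we have $\phi(i,T_i)\le\xi_i^2\Phi_b$, so
$$\sum_i\phi(i,T_i)\le J\Lambda M\lesssim\Gamma .$$
Let $S$ be the class assigned to $T$. By averaging, some row $y_S$ of $T$ has total distance at most $\sum_{i\in S}\phi(i,T)$ from the rows of $S$. The bound $np$ is trivial. □

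### Bounding the error of a pCMF learner

Let $\ell_t=\Delta_t$, or $\ell_t=\Delta^\circ(r_t,e_t)$ when proving part (c). Put $W=\sum_tW_{\ell_t}(p_t,\rho_t)$.

We first simulate $3J+3$ independent $\sigma_t$-samples of $X_t$, where $\sigma_t=\eta\rho_t/(3J+3)$. Draw that many index sets without looking at the data. By Markov's inequality, their union has more than $m_t$ elements with probability at most $\eta$. Otherwise relabel the union by a uniformly random injection into $\upsilon_t$. This is a uniformly random injection into the set of all positions, and the joint law of independent $\sigma_t$-samples is invariant under permutations of the positions. So the simulation can be coupled to agree with true samples except with probability $\eta$.

Apply Lemma 10 to both matrices and take the common refinement of the two partitions. Call its nonempty classes $S_1,\dots,S_g$, with sizes $s_1\ge\dots\ge s_g$. Here $g\le(J+1)^2$. Let $\iota:\mathbb F^g\to\mathbb F^n$ copy coordinate $a$ to all rows of $S_a$.

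For the analysis, choose in each $S_a$ a row $i_a$ minimizing the sum, over both matrices, of its distances to the vectors given by Lemma 10. Let $Z_t$ be the submatrix of $X_t$ on rows $i_1,\dots,i_g$. By the triangle inequality,
$$E:=\sum_t\|X_t-\iota Z_t\|_0\le C_3W \tag{6}$$
for a constant $C_3$. We condition on a partition for which (6) holds. Since the same rows are used for both matrices,
$$rank(Z_t)\le r_t,\qquad rank[Z_1,Z_2]\le c+k_1+k_2. \tag{7}$$

A *check* is a nonzero $h\in\mathbb F^g$. Its *weight* is $\|h\|_0$, and its *end* $a(h)$ is the index of its last nonzero coordinate. Its *cost* for $X_t$ is
$$w_t(h)=s_{a(h)}\,\|h^{\top}Z_t\|_0 .$$

**Lemma 11.** *Using one more $\sigma_t$-sample, one can accept or reject each check of weight at most $\ell_t$ so that the following holds with probability at least $1-\eta$. Every such check of cost zero is accepted, and every accepted check has cost $\lesssim W$.*

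*Proof.* Drop the index $t$, fix $h$, and put $s=s_{a(h)}$. If $sp\le W$, accept $h$, since its cost is at most $W$.

Otherwise $np>W$, so $W$ is at least the second argument of the outer minimum in (3). We claim that $s^{1-\ell}\rho^{-\ell}\le W$. This is clear if $W\ge\rho^{-\ell}$. If not, then $sp>W\ge p^{1-1/\ell}/\rho$. Thus $s>p^{-1/\ell}/\rho$, and $s^{1-\ell}\rho^{-\ell}\le p^{1-1/\ell}/\rho\le W$.

Every class in the support of $h$ has at least $s$ rows. So (4) gives
$$\gamma:=\frac{s}{\prod_{a:h_a\ne0}\pi(s_a)}\le s\Big(1+\frac1{s\sigma}\Big)^{\ell}\lesssim n+s^{1-\ell}\rho^{-\ell}\lesssim W .$$

In each column where the sample meets all these classes, select one observed entry $x_a$ uniformly from each. Let $\hat w$ be $\gamma$ times the number of such columns with $\sum_ah_ax_a\ne0$. The selected rows are uniform in their classes, and $s\le s_a$. Hence $\bar w=\mathbb E\hat w$ satisfies $|\bar w-w(h)|\le E$. Also $\operatorname{Var}\hat w\le\gamma\bar w$.

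Accept $h$ if $\hat w\le\theta:=C_4W$, where $C_4\ge C_3$. If $w(h)=0$, Markov's inequality bounds the probability of rejection by $E/\theta$. If $w(h)>3\theta$, then $\bar w>2\theta$, and Chebyshev's inequality bounds the probability of acceptance by $2\gamma/\theta$. There are fewer than $q^g$ checks, so a large constant $C_4$ suffices. □

A *chain* is a set $H$ of checks with distinct ends. Its solution space $H^\perp\subseteq\mathbb F^g$ has dimension $g-|H|$.

**Lemma 12.** *For any chain $H$, changing at most $g\sum_{h\in H}w_t(h)$ entries of $\iota Z_t$ puts all its columns in $\iota(H^\perp)$.*

*Proof.* Suppose a column of $Z_t$ violates $H$, and let $h$ be the violated check with the smallest end. Keep the coordinates before $a(h)$. Solve $h$ and the later checks, in order, for their end coordinates. This changes at most $gs_{a(h)}$ entries of $\iota Z_t$, because later classes are no larger. Summing over the columns gives the bound. □

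The next lemma is where codes enter.

**Lemma 13.** *There is a chain $H_t$ of checks of cost zero and weight at most $\Delta_t$ such that $\dim H_t^\perp\le rank(Z_t)+e_t$.*

*Proof.* Scan the rows of $Z_t$ in order. If a row is a linear combination of at most $\Delta_t-1$ earlier *anchors*, add that relation to $H_t$. Otherwise make the row an anchor. Then $\dim H_t^\perp$ is the number of anchors, and any $\Delta_t$ or fewer anchors are independent.

Suppose there were $rank(Z_t)+e_t+1$ distinct anchors. Their linear relations would form a code of dimension at least $e_t+1$ and minimum distance greater than $\Delta_t$. Padding it with zeros to length $r_t+e_t+1$ and passing to a subcode contradicts Definition 3. □

*Proof of Theorem 5(a).* The learner looks for chains $H_t$ of checks accepted for $X_t$ such that
$$\dim H_t^\perp\le r_t+e_t,\qquad \dim(H_1^\perp+H_2^\perp)\le c+k_1+k_2+e_1+e_2. \tag{8}$$
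By Fact 2, it can then return factors with $span[\bar D,\tilde D_t]\supseteq\iota(H_t^\perp)$. If the simulation fails or no such chains exist, it returns arbitrary factors.

Suppose all the preceding events hold. The chains of Lemma 13 consist of accepted checks. Each of their solution spaces contains $span(Z_t)$ and exceeds its dimension by at most $e_t$, so (7) implies (8). The search therefore succeeds. Whichever chains it finds, (6) and Lemmas 11 and 12 give $L(\hat\Theta)\lesssim W$. The total failure probability is at most $2(2J+3)\eta$, which we set equal to $\delta$. □

*Proof of the upper bound in Theorem 5(c).* When $c=0$, the last condition in (8) follows from the others. So we treat each matrix alone and drop $t$.

Scan $a=1,\dots,g$. If some accepted check ends at $a$ and is otherwise supported on anchors, add one such check to $H$. Otherwise make $a$ an anchor. All checks of cost zero and weight at most $\ell$ are accepted, so any $\ell$ or fewer anchor rows of $Z$ are independent. If there are at most $r+e$ anchors, use $H$.

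Otherwise the relations among any $r+e+1$ anchor rows form a code of dimension at least $e+1$ and distance greater than $\Delta^\circ(r,e)$. This code must contain the all-one word, so those rows sum to zero. If there were $r+e+2$ anchors, two such sums would force two anchor rows to be equal, which is impossible since $\ell\ge2$. Hence there are exactly $r+e+1$ anchors, and their indicator vector is a check of cost zero. Adding it to $H$ gives a chain with $\dim H^\perp=r+e$. In both cases, Lemma 12 completes the proof as before. □

### Bounding the error of every learner from below

Fix one matrix, drop $t$, and hold the other matrix constant. We use only that $V=span[\bar D,\tilde D]$ has dimension at most $K=r+e$. Each construction draws a random matrix of rank at most $r$, and averaging then gives a fixed hard input.

Both constructions count errors in the same way. Let a vector $h$, supported on a group of rows, be orthogonal to $V$. Then every column of $X$ that is not orthogonal to $h$ has an error within that group, whatever the loadings are. Errors in disjoint groups add.

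**Lemma 14.** *For a constant $\rho_0$, if $n\ge K+2$ and $\rho\le\rho_0$, there is a random matrix of rank at most $2$ on which every learner has loss $\gtrsim\min(np,\ n/\rho+\rho^{-2})$ with probability greater than $1/4$.*

*Proof.* Put $N=K+2$, $s=\lfloor n/N\rfloor$ and
$$p'=\min\Big\{p,\ \Big\lfloor\frac1{10N\rho\min(1,n\rho)}\Big\rfloor\Big\}.$$
Then $p'\ge1$ if $\rho_0\le1/(10N)$. Take a block consisting of $s$ groups of $N$ rows and $p'$ columns. On it set $X(i,j)=u_i+v_j$, with all $u_i,v_j$ independent and uniform in $\mathbb F$. Set the other entries to zero.

Call a group *exposed* if some column of the block contains an observed entry of that group and another observed entry of the block. This has probability at most $Np'\rho\min(1,n\rho)\le1/10$.

Fix a sample that leaves a group $T$ unexposed. Each observed block entry in $T$ is the only observation that involves its $v_j$. So the observations, and hence $V$, are independent of $(u_i)_{i\in T}$. Since $N>K+1$, we can choose, as a function of $V$, a nonzero $h$ supported on $T$ and orthogonal to both $V$ and the all-one vector. With probability at least $1/2$ we have $\sum_ih_iu_i\ne0$. In that case all $p'$ columns have an error in $T$.

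The expected fraction of groups with at least $p'$ errors is thus at least $9/20$. The fraction is therefore at least $1/4$ with probability at least $4/15$. The loss is then at least $sp'/4$, which has the required order. □

Call a random linear code $\mathcal C$ of length $K+1$ and dimension $e+1$ *$\ell$-hiding* if its minimum distance is always at least $\ell$, and $\Pr\{h\in\mathcal C\}\le1/2$ for every fixed $h\ne0$.

**Lemma 15.** *Suppose an $\ell$-hiding code exists, with $\ell\ge2$. For constants $n_0,\rho_0$, if $n,p\ge n_0$ and $\rho\le\rho_0$, there is a random matrix of rank at most $r$ on which every learner has loss*
$$\gtrsim\min\big(np,\ p^{1-1/\ell}/\rho,\ \rho^{-\ell}\big)$$
*with probability greater than $1/4$.*

*Proof.* Put $N=K+1$ and $\alpha=10N\rho$.

- If $p\alpha^\ell\le1$, take $p'=p$ and $s=\lfloor\min(n/N,\ p^{-1/\ell}/\alpha)\rfloor$.
- Otherwise take $p'=\lfloor\alpha^{-\ell}\rfloor$ and $s=1$.

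For suitable $n_0$ and $\rho_0$, we have $s\ge1$ and $8\ln(100q^N)\le p'\le p$. In both cases $sp'$ is at least a constant multiple of the stated minimum, and $p'(Ns\rho)^\ell\le1/100$.

Draw $\mathcal C$, and let $Z$ have $p'$ independent uniform columns from $\mathcal C^\perp$, which has dimension $r$. Stack $s$ copies of $Z$ to form a block of $X$, and set the other entries to zero.

With probability at least $0.99$, every column of the block has fewer than $\ell$ observed entries. Fix such a sample. Any $\ell-1$ distinct coordinates of a uniform vector of $\mathcal C^\perp$ are jointly uniform, because a relation among them would be a nonzero word of $\mathcal C$ of weight below $\ell$. So the law of the observations does not depend on $\mathcal C$, and $V$ is independent of $\mathcal C$.

For each copy of $Z$, choose as a function of $V$ a nonzero $h\in\mathbb F^N$ orthogonal to the restriction of $V$ to that copy. This is possible since $N>K$. It lies outside $\mathcal C$ with probability at least $1/2$. So with probability at least $1/3$, at least $s/4$ of the chosen vectors lie outside $\mathcal C$.

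Given $\mathcal C$ and a fixed $h\notin\mathcal C$, the entries of $h^\top Z$ are independent and uniform. By Hoeffding's inequality and a union bound, every $h\notin\mathcal C$ satisfies $\|h^\top Z\|_0\ge p'/4$, except with probability $q^N\exp(-p'/8)\le0.01$. Altogether the loss is at least $sp'/16$ with probability at least $0.99/3-0.01>1/4$. □

**Lemma 16.** *An $\ell$-hiding code exists in each of the following cases:*

1. *$q\ge3$ and $\ell=\Delta_q(r,e)$;*
2. *$q=2$ and $\ell=\Delta^\circ(r,e)\ge3$;*
3. *$q$ is arbitrary and $\ell=\Delta_q(r-1,e)$;*
4. *$q\ge3$, $e=0$ and $\ell=r+1$.*

*In cases 3 and 4, it can be chosen so that $\mathcal C^\perp$ always contains one fixed subspace of dimension $r-1$.*

*Proof.* Fix $h\ne0$.

*Case 1.* Multiply the coordinates of an optimal code by independent uniform nonzero scalars. Take $i$ with $h_i\ne0$ and condition on the other scalars. At most one value of the $i$th scalar puts $h$ in $\mathcal C$, since two values would give a codeword of weight one. The probability is at most $1/(q-1)\le1/2$.

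*Case 2.* Randomly permute the coordinates of a code attaining $\Delta^\circ(r,e)$. The all-one word never belongs to $\mathcal C$. For any other nonzero $h$, exchange a zero and a one to obtain $h'$. The events $h\in\mathcal C$ and $h'\in\mathcal C$ are equally likely. They are disjoint because $h-h'$ has weight two.

*Case 3.* Let $\mathcal C_0$ attain $\Delta_q(r-1,e)$, and let $f$ be a uniformly random linear functional on it. Put $\mathcal C=\{(x,f(x)):x\in\mathcal C_0\}$. Then $\Pr\{h\in\mathcal C\}\le1/q$, and $\mathcal C^\perp\supseteq\mathcal C_0^\perp\times\{0\}$.

*Case 4.* Let $\mathcal C$ be spanned by $(1,\dots,1,\lambda)$, with $\lambda$ uniform and nonzero. Then $\Pr\{h\in\mathcal C\}\le1/(q-1)$. The dual contains all vectors with sum zero and last coordinate zero. □

*Proof of the lower bounds in Theorem 5.* Choose the matrix with the larger term in the numerator of $U$, and set the other matrix to zero. By Fact 2, any matrix of rank at most $r_t$ then gives a valid input. The quantity $W_\ell$ is at most the sum of the two minima in Lemmas 14 and 15, so we use the construction with the larger minimum. For $\ell=2$, Lemma 14 alone suffices. For $\ell\ge3$, case 1 or 2 of Lemma 16 supplies the code. □

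*Proof of Theorem 6.* Argue in the same way for $X_1$, using case 3 or 4. In each construction there is a fixed subspace $V_0$ of dimension $r_1-1$ that, together with one more vector, spans all columns of $X_1$. In Lemma 15 it is the stacked copy of the subspace from Lemma 16. In Lemma 14 it is any subspace of that dimension containing the indicator of the block rows.

Let $\bar D$ and the first $k_1-1$ columns of $\tilde D_1$ form a basis of $V_0$. Fix any $\tilde D_2$ and any $X_2$ with columns in $span[\bar D,\tilde D_2]$. All the additional information is then constant, so Lemmas 14 and 15 apply unchanged. □

### Identifying the optimal parameters

For $2\le\ell\le r$, let $N_q(r,\ell)$ be the largest number of vectors in $\mathbb F_q^r$ of which every $\ell$ are linearly independent.

**Corollary 17.** *In the setting of Corollary 7, fix $n$ and $\epsilon$, let $p\to\infty$, and let $K=r+e$ be the width of the factors. For $2\le\ell\le r$, a sample of $O(p^{1-1/\ell})$ entries suffices if and only if $K\ge N_q(r,\ell)$. Moreover,*
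$$\Delta_q(r,0)=r+1,\qquad \Delta_q(r,1)=r+2-\Big\lceil\frac{r+2}{q+1}\Big\rceil .$$

*Proof.* The sample complexity has order $p^{1-1/\Delta}$. By passing to a parity-check matrix, $\Delta>\ell$ holds exactly when some $r\times(K+1)$ matrix has every $\ell$ columns independent. This proves the first claim.

The repetition code gives $\Delta_q(r,0)$. For dimension two, regard the columns of a generator matrix as points of the projective line, which has $q+1$ points. Zero columns do not help. The minimum distance is the length minus the largest multiplicity of a point, and an even distribution is optimal. □

Three classical quantities appear as thresholds.

- For prime $q\ge r$, the exponent first drops at width $N_q(r,r)=q+1$, by the theorem of Ball (2012) on MDS codes. For other $q\ge r$, locating this drop is the subject of the linear MDS conjecture, for which a proof is announced in arXiv:2612.43509.
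- For $r\ge3$, the width needed for $p^{2/3}$ entries is the size of the largest cap in the projective space $PG(r-1,q)$. For $q=3$ this is the projective cap set problem.
- The width needed for $p^{1/2}$ entries is $(q^r-1)/(q-1)$. No fixed width gives a smaller exponent.

## Example and Observations

Let $q=3$ and $r=5$. Corollary 17 gives $N_3(5,5)=6$. The ternary Golay code and the sphere-packing bound give $N_3(5,4)=11$. The largest cap in $PG(4,3)$ has $20$ points (Pellegrino 1970), and $N_3(5,2)=121$. The complete trade-off in the setting of Corollary 17 is therefore as follows.

| Width $K$ | $5$ | $6$ to $10$ | $11$ to $19$ | $20$ to $120$ | $121$ or more |
|---|---|---|---|---|---|
| Order of entries needed | $p^{5/6}$ | $p^{4/5}$ | $p^{3/4}$ | $p^{2/3}$ | $p^{1/2}$ |

By Theorem 6, a learner of width $5$ still needs order $p^{5/6}$ entries when it is told four of the five true columns. A learner that is told nothing, but may use a sixth column, needs only order $p^{4/5}$. The same comparison holds whenever $3\le q\le r$. Knowing all but one of the true columns leaves the exponent unchanged, while one spare column lowers it.

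## Conclusion

For fixed parameters over a nonbinary finite field, we determined the best possible PAC bound for pCMF on large, sparsely sampled matrices. Its exponent is set by the best linear code of the corresponding length and dimension. In the worst case the rate depends on the widths of the factors and not on how many columns are shared, and the least width can be polynomially worse than a larger one.

Three questions remain. Over $\mathbb F_2$ with $c>0$, our bounds use $\Delta_2$ and $\Delta^\circ$, which can differ by one. Our constants grow quickly with the ranks and the field size, so growing ranks are not covered. Finally, Lemma 8 uses exhaustive search, and we have not shown that the optimal rate is attainable in polynomial time.

## References

Alaya, M. Z., and Klopp, O. 2019. Collective matrix completion. *Journal of Machine Learning Research* 20.

Ball, S. 2012. On sets of vectors of a finite vector space in which every subset of basis size is a basis. *Journal of the European Mathematical Society* 14:733–748.

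Cao, S.; Liang, P.; and Valiant, G. 2023. One-sided matrix completion from two observations per row. In *ICML*.

Feldman, V.; Perkins, W.; and Vempala, S. 2015. Subsampled power iteration: a unified algorithm for block models and planted CSP's. In *NIPS*.

Goldreich, O., and Ron, D. 2016. On sample-based testers. *ACM Transactions on Computation Theory* 8(2).

Gonzalez, T. F. 1985. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38:293–306.

Gunasekar, S.; Yamada, M.; Yin, D.; and Chang, Y. 2015. Consistent collective matrix completion under joint low rank structure. In *AISTATS*.

Klami, A.; Bouchard, G.; and Tripathi, A. 2014. Group-sparse embeddings in collective matrix factorization. In *ICLR*.

Lan, C.; Li, X.; Deng, Y.; and Huan, J. 2016. Partial collective matrix factorization and its PAC bound. In *ISAIM*.

Lan, C.; Wang, J.; and Huan, J. 2016. Towards a theoretical understanding of negative transfer in collective matrix factorization. In *UAI*.

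*The linear MDS conjecture.* Preprint, arXiv:2612.43509.

MacWilliams, F. J., and Sloane, N. J. A. 1977. *The Theory of Error-Correcting Codes*. North-Holland.

Pellegrino, G. 1970. Sul massimo ordine delle calotte in $S_{4,3}$. *Le Matematiche* 25.

Pimentel-Alarcón, D. L.; Boston, N.; and Nowak, R. D. 2015. Deterministic conditions for subspace identifiability from incomplete sampling. In *ISIT*.

Singh, A. P., and Gordon, G. J. 2008. Relational learning via collective matrix factorization. In *KDD*.

Srebro, N.; Alon, N.; and Jaakkola, T. S. 2004. Generalization error bounds for collaborative prediction with low-rank matrices. In *NIPS*.

Tan, V. Y. F.; Balzano, L.; and Draper, S. C. 2012. Rank minimization over finite fields: fundamental limits and coding-theoretic interpretations. *IEEE Transactions on Information Theory* 58(4).

Zhang, H. R.; Zhang, Z.; Nguyen, H. L.; and Lan, G. 2026. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.
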